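\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}{Definition}[section]
\newcommand{\prf}{\par{\bf Proof. }}
\newcommand{\bbox}{\hfill\rule{0.4em}{0.6em}\medskip}
\newcommand{\br}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{A polynomial-time algorithm for approximating the log-Sobolev constant
of a weighted graph within a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-Sobolev constant of a weighted graph is the optimal value of a
single-ratio fractional program whose numerator and denominator are convex and
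positively homogeneous. Global optimality in such a program is an inclusion
between two subdifferentials at the origin, and the difficulty is to find a
subgradient that violates it. We show that for the log-Sobolev ratio this can be
done efficiently, up to a constant factor. For every connected undirected graph
with rational edge weights and a positive rational probability vector on its
vertices, a deterministic polynomial-time algorithm returns a point whose ratio
is at most $2.4$ times the optimal value. It therefore bounds the log-Sobolev
constant from both sides, and the same holds for every irreducible finite Markov
chain with rational transition probabilities. The best general polynomial-time
guarantee that we know of was a factor of order $\log\log(1/\pi_*)$, where
$\pi_*$ is the smallest vertex probability. The algorithm builds test vectors by
alternating heat flow with entrywise products, and it uses expanders to keep
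their number polynomial. The degree of the polynomial is very large, and we do
not obtain an approximation scheme.

{\bf key words:} Single-ratio fractional programming, global optimality
conditions, log-Sobolev constant, hypercontractivity, approximation algorithm
\end{abstract}

\section{Introduction}

Many variational problems on graphs ask for the minimum of a ratio $E=T/B$ of two
nonnegative, positively homogeneous convex functions. Qi, Huang, Yang and Huang
\cite{QHYH} study this class and prove that a point $x$ is a global minimizer
exactly when
\begin{equation}\label{eq:incl}
E(x)\,\partial B(0)\subseteq\partial T(0).
\end{equation}
Their algorithm PS-DCA uses this condition to leave poor local minimizers. It
picks $w\in\partial B(0)$ and takes one step of the difference of convex
functions algorithm (DCA) from the origin. The step improves $x$ whenever
$E(x)w\notin\partial T(0)$. They give a rule for picking $w$ among coordinate
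directions when $T$ is the graph directed variation, and they leave the design of
rules for other graph variations as a problem. Their convergence theorems concern
critical points and do not bound the gap to the optimal value.

One would like a selection rule that is efficient and succeeds whenever $E(x)$
exceeds a fixed multiple of the optimal value. Such a rule must use the structure
of $T$ and $B$. For convex bodies in $\br^n$ given by membership oracles,
polynomially many queries decide containment only up to a factor of order
$n/\log n$ \cite{ERRS}.

We find such a rule when $T$ is the quadratic graph variation of $\sqrt x$ and $B$
is the entropy of $x$. Let $c_{ij}=c_{ji}\ge0$ be the edge weights of a connected
graph on $\{1,\dots,n\}$, $n\ge2$, and let $\pi$ be a probability vector with
$\pi_*:=\min_i\pi_i>0$. For $x\in\br^n_+$ put
\[
T(x):=\sum_{i<j}c_{ij}\big(\sqrt{x_i}-\sqrt{x_j}\big)^2,\qquad
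B(x):=\sum_i\pi_ix_i\log\frac{x_i}{\sum_j\pi_jx_j},
\]
where terms of $B$ with $x_i=0$ are zero. Both functions are convex and
positively homogeneous, and both vanish exactly on the constant vectors. Our
problem is
\begin{equation}\label{eq:P}
P_{\rm LS}:\qquad \alpha:=\inf\Big\{E(x)=\frac{T(x)}{B(x)}~\Big|~x\in\br^n_+
\text{ nonconstant}\Big\}.
\end{equation}
The domain and the common zeros place it outside the standing assumptions of
\cite{QHYH}, but condition \eqref{eq:incl} carries over. The number $\alpha$ is
the \emph{log-Sobolev constant}. It governs hypercontractivity of the heat
semigroup \cite{Gross} and is a basic tool for bounding mixing times of Markov
chains \cite{DSC}. These uses need lower bounds on $\alpha$, which a local method
cannot supply.

Estimating $\alpha$ has long been regarded as difficult; see the lectures of
Saloff-Coste \cite{SC}. The spectral gap determines $\alpha$ up to a factor of
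order $\log(1/\pi_*)$. Diaconis and Saloff-Coste \cite{DSC} showed that the $L^2$
mixing time determines $1/\alpha$ up to a factor of order $\log\log(1/\pi_*)$.
This is the best polynomial-time guarantee for general graphs that we know of.
For birth and death chains, Hardy inequalities give $\alpha$ up to an absolute
constant \cite{Miclo}. On general graphs there are characterizations up to
absolute constants by Dirichlet eigenvalues and hitting times \cite{HP}, but they
range over all vertex subsets. The semidefinite relaxation of Raghavendra, Steurer
and Tetali \cite{RST} for subsets of measure $\delta$ loses a factor of order
$\log(1/\delta)$. Faust and Fawzi \cite{FF} compute rigorous lower bounds on
$\alpha$ by sums of squares, with sharp results on several examples. We know of no
constant-factor guarantee for their method in polynomial time.

A related problem is to compute the $2\to q$ norm of a matrix for $q>2$. For
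general matrices, the exponential time hypothesis excludes a polynomial-time
constant-factor approximation of the $2\to4$ norm \cite{BBH}. The algorithms of
Guth, Maldague and Urschel \cite{GMU} and of Hopkins and Tiegel \cite{HT} test a
short list of vectors, as ours does, and achieve factors that are powers of the
dimension.

In this paper we prove that, for rational $c$ and $\pi$, a deterministic
polynomial-time algorithm computes a point $\hat x$ and a number $\hat a$ with
\[
\alpha\le E(\hat x)\le\hat a\le2.4\,\alpha
\]
(Theorem \ref{th:main}). No assumption is made on degrees, curvature, symmetry or
the size of $\pi_*$. The idea is as follows. For $t$ slightly below $1/(3\alpha)$,
the heat operator $H_t$ has a nonconstant positive vector $f$ such that $(H_tf)^2$
is proportional to $f$. Expanding this equation repeatedly writes the unknown $f$
as a nonnegative combination of known vectors, obtained from the coordinate
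vectors by heat flow and products. If all of these satisfied a strong
hypercontractive inequality, then $O(\log\log n)$ expansions would force $f$ to be
nearly constant, which we rule out. So one of them fails the inequality, and it
yields a point with a small ratio.

Several ingredients are borrowed. The passage between hypercontractivity and
log-Sobolev inequalities is due to Gross \cite{Gross}, and we use Segal's lemma
\cite{RS} for one direction. The equation for $f$ is the fixed-point equation of
Boyd's power method \cite{Boyd}. Its reading as a recursion on a tree appears in
the work of Galanis, \v Stefankovi\v c and Vigoda on spin systems \cite{GSV}.
Trees with prescribed leaves were used to find dense subgraphs by Bhaskara et al.\
\cite{BCCFV}. Replacing all pairs by the edges of an expander follows the
derandomized squaring of Rozenman and Vadhan \cite{RV}.

Section \ref{sec:prelim} fixes notation and collects the classical facts we need.
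Section \ref{sec:opt} derives the optimality condition and the fixed point $f$.
The algorithm is given in Section \ref{sec:alg} and analyzed in Section
\ref{sec:analysis}. Section \ref{sec:appl} applies it to the DCA step and to
Markov chains, and Section \ref{sec:concl} concludes. Arithmetic precision is
treated in Appendix \ref{app}.

\section{Notations and preliminaries}\label{sec:prelim}

Logarithms are natural. Products, powers and other functions of vectors are taken
entrywise. We write $e_i$ for the coordinate vectors, $\one$ for their sum, and
\[
\langle f,g\rangle:=\sum_i\pi_if_ig_i,\qquad
\|f\|_p:=\Big(\sum_i\pi_i|f_i|^p\Big)^{1/p}.
\]
These norms increase with $p$. Self-adjointness and the order $\succeq$ refer to
this inner product, and $\|A\|_{p\to q}$ denotes the operator norm. Let
\[
(Lf)_i:=\frac1{\pi_i}\sum_jc_{ij}(f_i-f_j),\qquad
\cE(f,g):=\langle f,Lg\rangle,\qquad H_t:=e^{-tL},
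\]
so that $T(x)=\cE(\sqrt x,\sqrt x)$. For $t>0$ the matrix $H_t$ is self-adjoint and
has positive entries, and $H_t\one=\one$. Let $\lambda$ be the smallest positive
eigenvalue of $L$. Then $\|H_tg\|_2\le e^{-\lambda t}\|g\|_2$ whenever
$\langle g,\one\rangle=0$. We use two standard inequalities, both found in
\cite{DSC}:
\begin{gather}
\frac{\lambda}{2+\log(1/\pi_*)}\le\alpha\le\frac\lambda2,\label{eq:gap}\\
\cE(v,v^{q-1})\ge\frac{4(q-1)}{q^2}\,\cE(v^{q/2},v^{q/2})\qquad(v>0,\ q>1).
\label{eq:SV}
\end{gather}

\begin{lem}[Gross]\label{lem:gross}
Let $h\in\br^n$ be positive, $a>0$ and $p>1$. For $r\ge0$ put
\[
q=q(r):=1+(p-1)e^{4ar},\qquad \phi(r):=\log\|H_rh\|_q,\qquad
x(r):=\frac{(H_rh)^q}{\|H_rh\|_q^q}.
\]
Then
\begin{equation}\label{eq:gross}
\phi'(r)\le\frac{4(q-1)}{q^2}\big[aB(x(r))-T(x(r))\big].
\end{equation}
In particular, $\|H_t\|_{2\to q}\le1$ whenever $2\le q\le1+e^{4\alpha t}$.
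\end{lem}
\prf
With $v=H_rh$, differentiation gives
$\phi'=q'q^{-2}B(x(r))-\cE(v,v^{q-1})/\|v\|_q^q$. Now use $q'=4a(q-1)$ and
\eqref{eq:SV}. For $a=\alpha$ and $p=2$ we get $\phi'\le0$. This proves the last
claim on positive vectors. It extends to all vectors by continuity and
$|H_th|\le H_t|h|$.
\bbox

\begin{lem}[Segal]\label{lem:segal}
If $A$ and $C$ are self-adjoint and $\|e^Ae^C\|_{2\to2}\le1$, then $A+C\preceq0$.
\end{lem}
\prf
For positive definite $X$ and $Y$, the number $\|XY\|_{2\to2}^2$ is the spectral
radius of $YX^2Y$, hence of $X^2Y^2$. So it is at most $\|X^2Y^2\|_{2\to2}$. By
induction, $\|e^{A/k}e^{C/k}\|_{2\to2}\le1$ when $k$ is a power of two. The Lie
product formula gives $\|e^{A+C}\|_{2\to2}\le1$.
\bbox

An \emph{$\epsilon$-expander} is a $\Delta$-regular undirected multigraph whose
adjacency matrix has Euclidean operator norm at most $\epsilon\Delta$ on the
vectors with coordinate sum zero. If it has $k^2$ vertices, then it has
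$k^2\Delta$ arcs, and every $y\in\br^{k^2}$ satisfies
\begin{equation}\label{eq:mix}
\Big|\frac{k^2}{\Delta}\sum_{\text{arcs }(u,v)}y_uy_v-\Big(\sum_uy_u\Big)^2\Big|
\le\epsilon k^2\sum_uy_u^2 .
\end{equation}
For every $k$, the Margulis--Gabber--Galil graph is an explicit $8$-regular
$(5\sqrt2/8)$-expander on $k^2$ vertices \cite[Section 8]{HLW}. Its powers provide,
for each $0<\epsilon<1$, an explicit $\epsilon$-expander on $k^2$ vertices with
$\Delta\le64\,\epsilon^{-17}$.

\section{Global optimality conditions for Problem $P_{\rm LS}$}\label{sec:opt}

Extend $T$ and $B$ by $+\infty$ outside $\br^n_+$. The next proposition is the
counterpart of condition \eqref{eq:incl}. For this ratio it is the classical dual
form of the log-Sobolev inequality.

\begin{prop}\label{prop:opt}
We have
\[
\partial B(0)=\{w\mid\|e^w\|_1\le1\},\qquad
\partial T(0)=\{v\mid L-\diag(v)\succeq0\}.
\]
A number $a>0$ satisfies $a\le\alpha$ if and only if
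$a\,\partial B(0)\subseteq\partial T(0)$.
\end{prop}
\prf
Jensen's inequality gives $\langle w,x\rangle\le B(x)+\|x\|_1\log\|e^w\|_1$ for
$x\ge0$, with equality at $x=e^w$. This proves the first formula. Next,
$v\in\partial T(0)$ means that $\langle v,g^2\rangle\le\cE(g,g)$ for all $g\ge0$.
Since $\cE(|g|,|g|)\le\cE(g,g)$, the sign restriction can be dropped, and the
second formula follows.

If $a\le\alpha$ and $w\in\partial B(0)$, then
$a\langle w,x\rangle\le aB(x)\le T(x)$ for all $x\ge0$. Conversely, assume the
inclusion and let $x>0$. The vector $w=\log(x/\|x\|_1)$ lies in $\partial B(0)$,
so $aB(x)=a\langle w,x\rangle\le T(x)$. Continuity extends this to $x\ge0$.
\bbox

When the inclusion fails, a quadratic equation has a nonconstant solution. We use
this equation instead of the critical point equation of $E$ because a square can
be expanded with nonnegative coefficients.

\begin{thm}\label{th:fixed}
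Suppose that
\begin{equation}\label{eq:t}
\tfrac14\log\tfrac72\le\alpha t<\tfrac13,\qquad \lambda t\ge\log4,
\end{equation}
and put $H=H_t$. Then $\|H\|_{2\to9/2}\le1$, and there is a positive vector $f$ with
\begin{equation}\label{eq:fixed}
f=\frac{(Hf)^2}{\|Hf\|_2^2},\qquad \|f\|_1=1,\qquad \|Hf\|_2\ge1,\qquad
\|f\|_{9/4}\le\|f\|_2^2
\end{equation}
and $\log\|f\|_2>1/9$.
\end{thm}
\prf
The bound on $H$ follows from Lemma \ref{lem:gross}. Let
\[
\Lambda:=\max\{\langle g,Hg\rangle\mid g\ge0,\ \|g\|_{3/2}=1\}.
\]
We first show that $\Lambda>1$. Otherwise, for $w\in\partial B(0)$ and any
$\varphi\in\br^n$, the positivity of the entries of $H$ and H\"older's inequality
give
\[
\|H_{t/2}(e^{w/6}\varphi)\|_2^2
\le\big\langle e^{w/6}|\varphi|,H(e^{w/6}|\varphi|)\big\rangle
\le\|e^{w/6}\varphi\|_{3/2}^2
\le\|e^{w/6}\|_6^2\,\|\varphi\|_2^2\le\|\varphi\|_2^2 .
\]
Lemma \ref{lem:segal} yields $\diag(w)/6-tL/2\preceq0$, that is,
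$w/(3t)\in\partial T(0)$. Then $\alpha\ge1/(3t)$ by Proposition \ref{prop:opt},
contrary to \eqref{eq:t}.

Let $g$ attain $\Lambda$. It is nonconstant because $\Lambda>1$. It is also
positive: raising a zero entry to $\epsilon$ would increase $\langle g,Hg\rangle$
by an amount of order $\epsilon$, and $\|g\|_{3/2}$ by only $O(\epsilon^{3/2})$.
The Lagrange condition therefore reads $Hg=\Lambda g^{1/2}$. Put $f=g/\|g\|_1$.
Then $f$ is proportional to $(Hf)^2$ and $\|f\|_1=1$, which gives the two
equalities in \eqref{eq:fixed}. Moreover $\|Hf\|_2\ge\|Hf\|_1=1$, and hence
$\|f\|_{9/4}\le\|Hf\|_{9/2}^2\le\|f\|_2^2$.

Finally, let $z=\|f-\one\|_2>0$ and $v=H(f-\one)$. We have $\|v\|_2\le z/4$ by
\eqref{eq:t}, and $\|v\|_4\le z$. Since $Hf=\one+v$,
\[
f-\one=\frac{2v+v^2-\|v\|_2^2\,\one}{1+\|v\|_2^2}.
\]
Subtracting the mean from $v^2$ does not increase its $2$-norm, so
$z\le2\|v\|_2+\|v\|_4^2\le z/2+z^2$. Thus $z\ge1/2$, and
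$\log\|f\|_2=\frac12\log(1+z^2)\ge\frac12\log\frac54>\frac19$.
\bbox

\section{The sparse squaring algorithm for Problem $P_{\rm LS}$}\label{sec:alg}

Fix a target value $a>0$, and put
\begin{equation}\label{eq:const}
t:=\frac{\log24}{4a},\qquad H:=H_t,\qquad \tau:=\frac1{200},\qquad
\gamma:=\frac49,\qquad N:=\lceil\log n\rceil .
\end{equation}

\begin{de}
The \emph{gain} of a nonzero vector $h\ge0$ is
$G(h):=\log\big(\|Hh\|_4/\|h\|_{9/8}\big)$. We call $h$ a \emph{witness} if
$G(h)>\tau$.
\end{de}

A vector with positive gain leads to a point whose ratio is below the target.

\begin{lem}\label{lem:extract}
Let $G(h)\ge\tau/2$, and apply Lemma \ref{lem:gross} with $p=9/8$ to the positive
vector $h/\|h\|_1+(\tau/4)\one$. Then $\phi(t)-\phi(0)\ge\tau/4$, and for some
$r\in[0,t]$ the point $x(r)$ is nonconstant with $E(x(r))<a$.
\end{lem}
\prf
We have $q(t)=1+24/8=4$. Adding $(\tau/4)\one$ to $h/\|h\|_1$ multiplies its
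$9/8$-norm by at most $1+\tau/4$, and does not decrease the $4$-norm of its image
under $H$. This gives the first claim. So $\phi'(r)>0$ for some $r$, and
\eqref{eq:gross} gives $0\le T(x(r))<aB(x(r))$.
\bbox

Such an $r$ is found by bisection; see Appendix \ref{app}. It remains to find a
witness. The natural candidates are obtained by starting from the list
$e_1,\dots,e_n$ and repeatedly replacing the list by all products $(Hh)(Hh')$ of
its members. After $j$ rounds there would be $n^{2^j}$ candidates, which is too
many. Algorithm \ref{alg:sq} first cuts the vectors $Hh$ into pieces of small
norm, and then multiplies only along the arcs of an expander. Lists are counted
with multiplicity.

\begin{algorithm}[H]
\caption{Sparse squaring ${\rm SQ}(\cL,\epsilon)$}\label{alg:sq}
\begin{algorithmic}[1]
\State Input a list $\cL$ of $m\ge2$ nonzero nonnegative vectors, and
$0<\epsilon<1$.
\State Set $S=\sum_{h\in\cL}\|Hh\|_4$ and $k=\lceil\sqrt{3m}\,\rceil$.
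\State Choose integers $n_h\ge m\|Hh\|_4/S$ with $\sum_{h\in\cL}n_h=k^2$.
\State Let $b_1,\dots,b_{k^2}$ consist of $n_h$ copies of $Hh/n_h$ for each
$h\in\cL$.
\State Take an $\epsilon$-expander on $\{1,\dots,k^2\}$ of degree
$\Delta\le64\,\epsilon^{-17}$.
\State Return the list of the vectors $(k^2/\Delta)\,b_ub_v$, one for each arc
$(u,v)$.
\end{algorithmic}
\end{algorithm}

The lower bounds in line 3 sum to $m$, so the choice is possible. Any valid choice
will do. Note also that $k^2\le6m$.

The accuracy $\epsilon$ has to vary from round to round. Call an integer $d\ge1$
\emph{admissible} if $\beta:=9\gamma^dN$ exceeds $1/9$. For such $d$ and
$0\le j<d$, set
\begin{equation}\label{eq:schedule}
\delta:=\tau(4e^\beta)^{-d},\qquad M:=e^{18\beta}\delta^{-8},\qquad
\epsilon_j:=\frac{\delta}{12\,M^{2^{j+1}}e^{\gamma^jN}} .
\end{equation}

We also need a starting point. Let $\varphi$ be an eigenvector of $L$ for
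$\lambda$ with $\max_i|\varphi_i|=1$, and let $x^0=(\one+\zeta\varphi)^2$ with
$0<\zeta\le1/2$. Then $T(x^0)=\lambda\zeta^2\|\varphi\|_2^2$. Taylor's formula gives
$B(x^0)=(2+O(\zeta))\zeta^2\|\varphi\|_2^2$ with an absolute implied constant.
Hence $E(x^0)\le0.51\lambda$ for a small absolute constant $\zeta$.

\begin{algorithm}[H]
\caption{Approximate global minimization for Problem $P_{\rm LS}$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\hat x=x^0$ and choose a rational $\hat a$ with
$E(\hat x)\le\hat a\le0.55\lambda$.
\State Take a rational geometric progression $\mathcal A$ of ratio $1.005$ that
spans the interval $[\lambda/(2+\log(1/\pi_*)),\,2\lambda]$.
\For{each $a\in\mathcal A$ and each admissible $d$}
  \State Define $H$ by \eqref{eq:const} and set $\cL_0=(e_1,\dots,e_n)$.
  \For{$j=0,\dots,d-1$}
    \State Compute $G(h)$ to within $\tau/4$ for every $h\in\cL_j$.
    \If{some computed gain exceeds $3\tau/4$ and $a<\hat a$}
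      \State Find $\hat x>0$ with $E(\hat x)<a$ by Lemma \ref{lem:extract}, and
      set $\hat a=a$.
    \EndIf
    \State $\cL_{j+1}={\rm SQ}(\cL_j,\epsilon_j)$.
  \EndFor
\EndFor
\State Return $\hat x$ and $\hat a$.
\end{algorithmic}
\end{algorithm}

Every witness has computed gain above $3\tau/4$. Every vector with computed gain
above $3\tau/4$ satisfies the hypothesis of Lemma \ref{lem:extract}.

\section{Analysis of the algorithm}\label{sec:analysis}

For a list $\cL$ and coefficients $\theta=(\theta_h)_{h\in\cL}\ge0$, write
\[
g(\theta):=\sum_{h\in\cL}\theta_hh,\qquad
\mu(\theta):=\sum_{h\in\cL}\theta_h\|h\|_2,\qquad
s(\theta):=\sum_{h\in\cL}\theta_h\|Hh\|_4 .
\]
The triangle inequality gives $\|g(\theta)\|_2\le\mu(\theta)$ and
$\|Hg(\theta)\|_4\le s(\theta)$. For the $1$-norm it is an equality, since all
terms are nonnegative. This is what makes the next lemma work.

\begin{lem}[Contraction]\label{lem:contract}
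If $\cL$ contains no witness, then for all $\theta\ge0$,
\[
s(\theta)^2\le e^{2\tau}\,\|g(\theta)\|_1^{14/9}\,\mu(\theta)^{\gamma}.
\]
\end{lem}
\prf
Since $\frac89=\frac79+\frac29\cdot\frac12$, every $h\in\cL$ satisfies
$\|Hh\|_4\le e^\tau\|h\|_{9/8}\le e^\tau\|h\|_1^{7/9}\|h\|_2^{2/9}$.
Summing and applying H\"older's inequality over $\cL$, we get
\[
s(\theta)\le e^\tau\Big(\sum_h\theta_h\|h\|_1\Big)^{7/9}
\Big(\sum_h\theta_h\|h\|_2\Big)^{2/9}
=e^\tau\|g(\theta)\|_1^{7/9}\mu(\theta)^{2/9}.
\]
\bbox

\begin{lem}[Accuracy of sparse squaring]\label{lem:sq}
Let $\cL'={\rm SQ}(\cL,\epsilon)$, and let $S$ be as in Algorithm \ref{alg:sq}. For
all coefficients $0\le\theta\le\Theta$ on $\cL$ there are coefficients
$0\le\theta'\le\Theta^2$ on $\cL'$ such that
\[
\big\|g(\theta')-(Hg(\theta))^2\big\|_2\le6\epsilon\Theta^2S^2,\qquad
\mu(\theta')\le s(\theta)^2+6\epsilon\Theta^2S^2 .
\]
If all entries of $\theta$ equal $1$, then so do those of $\theta'$.
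\end{lem}
\prf
Put $\theta_u=\theta_h$ when $b_u$ is a copy of $Hh/n_h$. Give the member of $\cL'$
that belongs to the arc $(u,v)$ the coefficient $\theta_u\theta_v$. We have
$\|b_u\|_4\le S/m$ and $\sum_u\|b_u\|_4=S$, so
\begin{equation}\label{eq:err}
\epsilon k^2\sum_u\theta_u^2\|b_u\|_4^2\le6\epsilon\Theta^2S^2 .
\end{equation}
Apply \eqref{eq:mix} in each coordinate to $y_u=\theta_ub_u$. As
$\sum_u\theta_ub_u=Hg(\theta)$, this gives the entrywise bound
\[
\big|g(\theta')-(Hg(\theta))^2\big|\le\epsilon k^2\sum_u\theta_u^2b_u^2 .
\]
Taking $2$-norms and using \eqref{eq:err} proves the first estimate. For the
second, use $\|b_ub_v\|_2\le\|b_u\|_4\|b_v\|_4$, apply \eqref{eq:mix} to the
numbers $y_u=\theta_u\|b_u\|_4$, whose sum is $s(\theta)$, and use \eqref{eq:err}
again.
\bbox

The list $\cL'$ does not depend on $\theta$. So the lemma can be applied to an
expansion of the fixed point $f$, although the algorithm does not know $f$.

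\begin{thm}\label{th:witness}
Suppose that $t$ satisfies \eqref{eq:t}. Then for some admissible $d$, one of the
lists $\cL_0,\dots,\cL_{d-1}$ of Algorithm \ref{alg:main} contains a witness.
\end{thm}
\prf
Assume that there is no such witness. Let $f$ be given by Theorem \ref{th:fixed},
and put $\sigma=\log\|f\|_2>1/9$.

\emph{Choice of the depth.} The depth $1$ is admissible, so $\cL_0$ contains no
witness. On $\cL_0$ take the coefficients $\theta_i=f_i$. Then $g(\theta)=f$, and
$\mu(\theta)=\sum_if_i\sqrt{\pi_i}\le\sqrt n\,e^\sigma$ by the Cauchy--Schwarz
inequality. By \eqref{eq:fixed} and Lemma \ref{lem:contract},
\[
e^\sigma\le\|Hf\|_4^2\le s(\theta)^2\le e^{2\tau}(\sqrt n\,e^\sigma)^{4/9}.
\]
Hence $\sigma\le\frac{18}5\tau+\frac25\log n\le N/2$. Let $d\ge1$ be the least
integer with $\gamma^dN\le\sigma/4$. Then $\beta=4\gamma^{d-1}N>\sigma>1/9$, so $d$
is admissible. We use the parameters \eqref{eq:schedule} and the lists for this
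$d$.

\emph{An induction over the rounds.} Both vectors $\psi=f$ and $\psi=\one$ satisfy
\eqref{eq:fixed} and $1\le\|\psi\|_2\le e^\sigma\le e^\beta$. Put
$\kappa_j=10\tau+\gamma^jN$. We claim that for each of these two vectors and each
$0\le j\le d$ there are coefficients $\theta^j$ on $\cL_j$ with
\begin{equation}\label{eq:ind}
0\le\theta^j\le M^{2^j},\qquad
\|g(\theta^j)-\psi\|_2\le(4e^\beta)^j\delta,\qquad
\mu(\theta^j)\le e^{\kappa_j},
\end{equation}
and that for $\psi=\one$ all these coefficients equal $1$. Observe that
$(4e^\beta)^j\delta\le\tau$ for $j\le d$.

For $j=0$ take $\theta^0_i=\min(\psi_i,M)$. Then
$\mu(\theta^0)\le\sqrt n\,e^\sigma\le e^N$, and
\[
\|g(\theta^0)-\psi\|_2^2\le\sum_{i:\,\psi_i>M}\pi_i\psi_i^2
\le M^{-1/4}\|\psi\|_{9/4}^{9/4}\le M^{-1/4}e^{9\beta/2}=\delta^2 .
\]

Suppose that the claim holds for both vectors at some $j<d$. Then
$\|g(\theta^j)\|_1\le1+\tau$, and Lemma \ref{lem:contract} gives
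\begin{equation}\label{eq:s}
s(\theta^j)^2\le e^{4\tau+\gamma\kappa_j}\le e^{\kappa_{j+1}-\tau}.
\end{equation}
For $\psi=\one$ the number $s(\theta^j)$ is the number $S$ of Algorithm
\ref{alg:sq} on input $\cL_j$. Thus $S^2\le2e^{\gamma^jN}$. For either vector, the
error term of Lemma \ref{lem:sq} with $\Theta=M^{2^j}$ is therefore at most
\[
12\,\epsilon_jM^{2^{j+1}}e^{\gamma^jN}=\delta .
\]
Let $\theta'$ be given by that lemma, and set $\theta^{j+1}=\theta'/\|H\psi\|_2^2$.
The divisor is at least $1$, and it equals $1$ for $\psi=\one$. So the assertions
on the coefficients hold at $j+1$. By \eqref{eq:s} and $\delta\le\tau$,
\[
\mu(\theta^{j+1})\le e^{\kappa_{j+1}-\tau}+\tau\le e^{\kappa_{j+1}} .
\]
Write $g=g(\theta^j)$. Using \eqref{eq:fixed}, $\|H\|_{2\to4}\le1$ and
$\|g+\psi\|_2\le3e^\beta$, we obtain
\begin{align*}
\|g(\theta^{j+1})-\psi\|_2
&\le\delta+\big\|(Hg)^2-(H\psi)^2\big\|_2\\
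&\le\delta+\|H(g-\psi)\|_4\,\|H(g+\psi)\|_4\\
&\le\delta+3e^\beta(4e^\beta)^j\delta\le(4e^\beta)^{j+1}\delta .
\end{align*}
This proves the claim.

\emph{Conclusion.} Taking $\psi=f$ and $j=d$ in \eqref{eq:ind}, we get
\[
e^\sigma\le\|g(\theta^d)\|_2+\tau\le\mu(\theta^d)+\tau\le e^{\kappa_d+\tau}.
\]
So $\sigma\le11\tau+\sigma/4$, that is, $\sigma\le44\tau/3<1/9$. This is a
contradiction.
\bbox

\begin{lem}[Size of the lists]\label{lem:size}
There is an absolute constant $C$ such that every list in Algorithm
\ref{alg:main} has at most $n^C$ members.
\end{lem}
\prf
Let $d$ be admissible. Since $\beta>1/9$, both $\log(1/\delta)$ and $\log M$ are
$O(d\beta)$. Round $j$ multiplies the size of the list by at most
$6\cdot64\,\epsilon_j^{-17}$, and
\[
\sum_{j<d}\log\frac1{\epsilon_j}
\le d\log\frac{12}\delta+2^{d+1}\log M+\frac N{1-\gamma}
=O(2^dd\beta+N).
\]
Now $2^dd\beta=9d(8/9)^dN=O(N)$, and in particular $d\le2^d=O(N)$. Hence
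$\log|\cL_j|=O(N)=O(\log n)$ for all $j\le d$.
\bbox

We can now prove the main result.

\begin{thm}\label{th:main}
Let the graph be connected and undirected, with rational edge weights $c_{ij}$ and
a positive rational probability vector $\pi$. Algorithm \ref{alg:main} can be
implemented deterministically in time polynomial in the binary length of
$(c,\pi)$. It returns a nonconstant positive rational vector $\hat x$ and a
rational number $\hat a$ with
\[
\alpha\le E(\hat x)\le\hat a\le2.4\,\alpha .
\]
\end{thm}
\prf
The inequalities $\alpha\le E(\hat x)\le\hat a$ hold throughout the algorithm, and
$\hat a$ never increases. If $\lambda\le4.3\alpha$, then already the initial value
satisfies $\hat a\le0.55\lambda<2.4\alpha$.

Suppose that $\lambda>4.3\alpha$. By \eqref{eq:gap} and $2.4/2.385>1.005$, the
progression $\mathcal A$ contains a number $a\in(2.385\alpha,2.4\alpha]$. For this
$a$, the time $t=(\log24)/(4a)$ satisfies
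\[
0.331<\alpha t<0.3332,\qquad\lambda t>1.42 .
\]
As $\frac14\log\frac72<0.314$ and $\log4<1.39$, condition \eqref{eq:t} holds. By
Theorem \ref{th:witness} the algorithm meets a witness for this $a$. From then on
$\hat a\le a\le2.4\alpha$.

There are $O(\log(2+\log(1/\pi_*)))$ values of $a$ and $O(\log(2N))$ admissible
depths. The lists have polynomial size by Lemma \ref{lem:size}. Appendix \ref{app}
shows that each step needs only polynomially many bit operations.
\bbox

\section{Application to the DCA step and to Markov chains}\label{sec:appl}

\subsection{Choosing the subgradient}

Given a nonconstant candidate $x\ge0$, a subgradient $w\in\partial B(0)$ and a
parameter $\rho>0$, the DCA step from the origin of \cite{QHYH} takes the form
\begin{equation}\label{eq:dca}
y=\mathop{\rm argmin}_{z\ge0}
\Big\{T(z)-E(x)\langle w,z\rangle+\frac\rho2\|z\|_2^2\Big\}.
\end{equation}
One subgradient, computed in advance, serves for all candidates.

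\begin{coro}
In the setting of Theorem \ref{th:main}, let $w=\log(\hat x/\|\hat x\|_1)$. For
every nonconstant $x\ge0$ and every $\rho>0$, the point $y$ in \eqref{eq:dca}
satisfies one of the following: either $y$ is nonconstant and $E(y)<E(x)$, or $y=0$
and $E(x)\le2.4\,\alpha$.
\end{coro}
\prf
We have $w\in\partial B(0)$ by Proposition \ref{prop:opt}. The objective in
\eqref{eq:dca} vanishes at $0$. So if $y\ne0$, then
$0\le T(y)<E(x)\langle w,y\rangle\le E(x)B(y)$. If $y=0$, take $z=\epsilon\hat x$ and
let $\epsilon\downarrow0$. This gives
$T(\hat x)\ge E(x)\langle w,\hat x\rangle=E(x)B(\hat x)$, and hence
$E(x)\le E(\hat x)\le2.4\alpha$.
\bbox

\textbf{Remark.} The list $\cL_0$ of coordinate vectors alone does not give a
constant factor. Let $k\ge2$, and consider $\{\pm1\}^{k^3}\times\{1,\dots,k\}$ with
the uniform measure. Each sign flips at rate $1$, and the last coordinate is
resampled uniformly at rate $2$. The indicator of one value of the last coordinate
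shows that $\alpha\le2/\log k$.

Now let $x$ be proportional to $(H_re_i)^q$, with $r\ge0$, $1\le q\le4$ and
$\|x\|_1=1$. This is a product density. So $T(x)=T_1+T_2$ and $B(x)=B_1+B_2$, where
the two terms come from the cube and from the last coordinate. The log-Sobolev
inequality on the cube \cite{Gross} gives $T_1\ge B_1$. If $e^{-2r}\ge1/k$, each
sign has bias at least $1/k$, and Pinsker's inequality gives
$B_1\ge k/2\ge\log k\ge B_2$. If $e^{-2r}<1/k$, the density $z$ of the last
coordinate is at most $3^4$, and
$B_2\le{\rm Var}(z)\le324\,{\rm Var}(\sqrt z)=162\,T_2$. In both cases
$E(x)\ge1/162$. All these points thus miss the optimal value by a factor of order
at least $\log k$, which is of order $\log\log n$.

\subsection{Markov chains and hypercontractivity}

The log-Sobolev constant of an irreducible transition matrix $K$ with stationary
distribution $\pi$ is the infimum of $\langle g,(I-K)g\rangle/B(g^2)$ over the
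vectors $g$ with $B(g^2)>0$ \cite{DSC}.

\begin{coro}
The following quantities can be approximated in deterministic polynomial time.

(1) The log-Sobolev constant of an irreducible rational transition matrix on at
least two states, reversible or not, within a factor $2.4$.

(2) For a graph as in Theorem \ref{th:main}, the least time $t_*$ with
$\|H_{t_*}\|_{2\to4}\le1$, within a factor $2.64$.
\end{coro}
\prf
(1) The vector $\pi$ solves a rational linear system. With
$c_{ij}=(\pi_iK_{ij}+\pi_jK_{ji})/2$ we have $\langle g,(I-K)g\rangle=\cE(g,g)$.
Replacing $g$ by $|g|$ does not increase this form, so Theorem \ref{th:main}
applies.

(2) Lemma \ref{lem:gross} gives $t_*\le(\log3)/(4\alpha)$. For $w\in\partial B(0)$,
H\"older's inequality gives
$\|e^{w/4}H_{t_*}\varphi\|_2\le\|H_{t_*}\varphi\|_4\le\|\varphi\|_2$. Lemma
\ref{lem:segal} and Proposition \ref{prop:opt} then give $\alpha\ge1/(4t_*)$.
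Hence $1\le4\hat at_*\le2.4\log3<2.64$.
\bbox

\section{Conclusion}\label{sec:concl}

We have shown that the log-Sobolev ratio of a connected undirected graph with
rational data can be minimized globally, up to the factor $2.4$, in deterministic
polynomial time. For this ratio, the result supplies a subgradient for the DCA
step from the origin that either improves the candidate or certifies that it is
within the same factor of the optimum.

The result concerns complexity. The exponent in Lemma \ref{lem:size} is far too
large for practical use, and we report no experiments. We also do not know whether
$2.4$ can be replaced by $1+\epsilon$ for every $\epsilon>0$. Our proof loses a
constant when it passes to the quadratic equation \eqref{eq:fixed}, and again in
its uses of H\"older's inequality. Finally, the argument depends on the linearity
and positivity of the heat flow, so it does not apply to the $\ell_1$ directed
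variation studied in \cite{QHYH}.

\begin{appendices}
\section{Arithmetic precision}\label{app}

Let $\ell$ be the binary length of the input. Call a positive number \emph{tame}
if it lies between $2^{-{\rm poly}(\ell)}$ and $2^{{\rm poly}(\ell)}$. The numbers
$\pi_i$, the nonzero $|L_{ij}|$, $\lambda$, $a$ and $t$ are tame. Eigenvalues,
logarithms and the real powers used above can be approximated to polynomially many
bits in polynomial time. In the definition of $x^0$, we replace $\varphi$ by a
rational vector of mean zero whose Rayleigh quotient is at most $1.01\lambda$. This
keeps $E(x^0)\le0.52\lambda$, so lines 1 and 2 of Algorithm \ref{alg:main} can be
carried out.

\emph{The heat matrix.} Choose a tame $R\ge\max(1/t,\max_iL_{ii})$. The matrix
$I-L/R$ is nonnegative and irreducible, and $H_{1/R}=e^{-1}\exp(I-L/R)$. The first
$n$ terms of the exponential series show that all entries of $H_{1/R}$ are tame.
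The rows of $H=H_{t-1/R}H_{1/R}$ are convex combinations of the rows of $H_{1/R}$,
so the entries of $H$ are tame too. A Taylor approximation at a small time,
followed by polynomially many squarings, computes $H$ with absolute error
$2^{-{\rm poly}(\ell)}$. Hence we can compute a rational matrix that approximates
$H$ with entrywise relative error $2^{-{\rm poly}(\ell)}$.

\emph{The lists.} The analysis refers to the lists defined with the exact $H$ and
with the integers $n_h$ that the algorithm chooses. Every entry of a list member
is a polynomial in the entries of $H$, with nonnegative coefficients and degree at
most $2^{d+1}=O(N)$. We run the same recursion with the rational approximation of
$H$. Bit lengths at most double in each round, up to an additive polynomial term,
if each vector is stored over a common denominator. So they stay polynomial, and
the relative errors stay $2^{-{\rm poly}(\ell)}$. This is enough to compute the
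gains to within $\tau/4$. It also yields integers that exceed the numbers
$m\|Hh\|_4/S$ by at most $2$. Their sum is at most $3m\le k^2$, and we add the
deficit to one of them to obtain the $n_h$.

\emph{The bisection.} In Lemma \ref{lem:extract}, the entries of the evolving
vector stay in $[\tau/4,\,1+1/\pi_*]$ and $q(r)$ stays in $[9/8,4]$. Therefore
$|\phi''|$ has a tame upper bound on $[0,t]$. Bisect $[0,t]$ a total of $b$ times,
evaluating $\phi$ to within $2^{-b}\tau/32$ and always keeping the half with the
larger computed increment. Each step retains at least half of the true increment,
minus $2^{-b}\tau/16$. The final interval thus has length $2^{-b}t$ and increment
at least $2^{-b}\tau/8$. For a polynomially large $b$ it follows that
$\phi'\ge\tau/(16t)$ on this whole interval. Since $4(q-1)/q^2\le1$, inequality
\eqref{eq:gross} gives
\[
aB(x(r))-T(x(r))\ge\frac{\tau}{16t}
\]
at its midpoint $r$. This margin and the entries of $x(r)$ are tame. So rounding
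$x(r)$ to polynomially many bits gives a positive rational $\hat x$ with
$T(\hat x)<aB(\hat x)$.
\end{appendices}

\end{document}
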